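# A Rao–Blackwell Inequality for Total Prediction Error: Penalized Least Squares With Normal Errors and Small Leverages

Claude

*Autonomous unpublished manuscript*

Efron (2004) showed that one term of cross-validation, averaged over a model for the deleted response, nearly equals a conditional covariance penalty. This leaves open whether the sum of the penalties is the more accurate estimate. We prove a finite-sample Pythagorean inequality between the two sums, with an explicit remainder, for penalized least squares in a normal linear model with known variance and small leverages. The regularizer need only be lower semicontinuous and obey a mild lower bound, so best-subset selection is included. If the dimension, regularizer, and standardized coefficients are fixed and the leverages are $O(1/n)$, the covariance penalty eventually gives the strictly better estimate of prediction error for every nonconstant rule. For estimating degrees of freedom, its efficiency relative to cross-validation is then infinite for affine rules, tends to 1 for other Lipschitz rules, and tends to $\sqrt2$ for rules that jump across a hypersurface. In the same limit, the conjectured analogue for the nonparametric bootstrap holds at all parameter values only for affine rules. Counterexamples show that neither least squares fitting nor normality can simply be dropped from the inequality.

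KEY WORDS: Best-subset selection; Covariance penalty; Cross-validation; Degrees of freedom; Relative efficiency.

## 1. INTRODUCTION

A fitted vector $\widehat\mu=m(y)$ has apparent error $\mathrm{err}=|y-\widehat\mu|^2$ and true error $\mathrm{Err}=E_0|y^0-\widehat\mu|^2$, where $E_0$ averages over an independent copy $y^0$ of $y$. The optimism $O=\mathrm{Err}-\mathrm{err}$ has expectation

$$\Omega=2\sum_i\mathrm{cov}(\widehat\mu_i,y_i)=2\sigma^2\,\mathrm{df}. \tag{1.1}$$

We compare two estimates of it. With $\widetilde\mu_i$ the prediction of $y_i$ from the remaining data $y_{(i)}$, they are cross-validation and the conditional covariance penalty,

$$\widetilde O=\sum_i\widetilde O_i,\qquad \widetilde O_i=(y_i-\widetilde\mu_i)^2-(y_i-\widehat\mu_i)^2, \tag{1.2}$$

$$\widehat\Omega=\sum_i\widehat\Omega_i,\qquad \widehat\Omega_i=2\widetilde E_{(i)}\{\widehat\mu_i^*\,(y_i^*-\widetilde\mu_i)\}. \tag{1.3}$$

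Here a star means that $y_i$ has been replaced by $y_i^*\sim N(\widetilde\mu_i,\sigma^2)$, and $\widetilde E_{(i)}$ averages over $y_i^*$ alone. The corresponding estimates of Err are $\widetilde{\mathrm{Err}}=\mathrm{err}+\widetilde O$ and $\widehat{\mathrm{Err}}=\mathrm{err}+\widehat\Omega$.

For squared error, Theorem 1 of Efron (2004) reads

$$\widetilde E_{(i)}\{\widetilde O_i^*\}=\widehat\Omega_i-\widetilde E_{(i)}\{(\widehat\mu_i^*-\widetilde\mu_i)^2\}. \tag{1.4}$$

The last term is negligible for stable rules, and Efron concluded, by analogy with the Rao–Blackwell theorem, that covariance penalties are more efficient. But (1.4) conditions on something different for each $i$, so it does not control the covariances between terms. Section 6 gives a stable rule for which $\widehat\Omega$ has a mean squared error larger than that of $\widetilde O$ by a factor of order at least $n$. Moreover, model selection rules, about which several of Efron's discussants asked, are discontinuous.

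This article proves the efficiency comparison for the totals, under the true distribution and without assuming stability. The setting is narrower than that of (1.4): penalized least squares, normal errors of known variance, and small leverages. Theorem 1, in Section 4, says that up to an explicit remainder

$$E(\widetilde O-\Omega)^2\ \ge\ E(\widehat\Omega-\Omega)^2+E(\widetilde O-\widehat\Omega)^2, \tag{1.5}$$

and gives a similar inequality for estimating Err itself. Section 5 finds the size of the gain in fixed dimension, a question raised in Chunming Zhang's discussion of Efron's article.

As an illustration, let $y_1,\dots,y_n$ be independent $N(0,1)$, and let $C_p$ choose between the fits $0$ and $\bar y$. This rule has $\mathrm{df}=.57$. Theorem 2 shows that the df estimates $\widetilde O/2$ and $\widehat\Omega/2$ have mean squared errors asymptotic to $.166\sqrt n$ and $.117\sqrt n$. The ratio $\sqrt2$ is common to all nontrivial selections of this kind among linear submodels. Section 7 treats Efron's conjecture about the nonparametric bootstrap.

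First-order equivalence of cross-validation and penalty criteria goes back to Stone (1977). Adusumilli, Kasy, and Wilson (2026) relate cross-validation of regularized estimators to Stein's (1981) unbiased risk estimate, SURE, whose own error is studied by Bellec and Zhang (2021). The closest successors of (1.4) are Oliveira, Lei, and Tibshirani (2024) and Liu, Panigrahi, and Soloff (2026). They form folds by adding artificial Gaussian noise, and obtain SURE or a smoothed SURE by averaging that noise out. There one conditional expectation serves for the whole sum, which is not so in (1.4). Breiman (1996) documented the instability of cross-validation under subset selection, and Arlot and Lerasle (2016) and Nachum, Urbanke, and Weinberger (2026) analyze its variability in other problems. The contribution of discontinuities to the mean (1.1) was found by Hansen and Sokol (2014), whose use of a convex potential we follow, and by Tibshirani (2015) and Mikkelsen and Hansen (2018). We know of no earlier inequality of type (1.5) for nonlinear rules.

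## 2. PENALIZED LEAST SQUARES

Assume that

$$y\sim N(X\beta,\sigma^2I_n),\qquad X'X=I_p, \tag{2.1}$$

with $\sigma$ known. Orthonormality is only a choice of coordinates. The rows $x_i$ of $X$ have leverages $h_i=|x_i|^2$, and $h=\max_i h_i\ge p/n$. The rule is

$$\widehat\mu=X\widehat b,\qquad \widehat b\in\arg\min_b\{|y-Xb|^2+J(b)\}, \tag{2.2}$$

and $\widetilde\mu_i$ comes from the same criterion without its $i$th squared residual. The regularizer $J:\mathbb R^p\to(-\infty,\infty]$ is lower semicontinuous, and for some $\kappa\ge0$ and some $b_0$ with $J(b_0)<\infty$,

$$|b_0-\beta|\le\sigma\kappa,\qquad J(b)\ge J(b_0)-\sigma\kappa|b-b_0|-\sigma^2\kappa^2\quad\text{for all }b. \tag{2.3}$$

Every $J$ that is bounded below and finite somewhere satisfies (2.3) for some $\kappa$. Examples are ridge regression, the lasso, and least squares over any nonempty closed set. All-subsets selection by $C_p$ satisfies (2.3) with $\kappa^2=2p$, whatever $\beta$ is.

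Our remainders are measured by

$$\epsilon=R^5\sqrt h,\qquad R^2=p+\kappa^2+\log n. \tag{2.4}$$

Through Section 4 we assume that $\epsilon$ is below a small absolute constant. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants, and $\Lambda=\Lambda(u)$ denotes any function of the form $Ce^{C|u|}$. In proofs we shift and rescale so that $\beta=0$ and $\sigma=1$. Then $T=X'y$ has the $N(0,I_p)$ density $\rho$.

We use three properties of (2.2). First, the function

$$\psi(t)=\max_b\{t'b-|b|^2/2-J(b)/2\}$$

is finite and convex, and every maximizer is a subgradient. Hence

$$\widehat b=g(T),\qquad g=\nabla\psi\ \text{almost everywhere}. \tag{2.5}$$

Ties therefore have probability 0, and the same argument applies to the deleted fits. We add a constant to $J$ to make $\psi(0)=0$.

Second, if $I/2\preceq G\preceq2I$, comparison with $b_0$ shows that every minimizer of $b'Gb-2t'b+J(b)$ satisfies

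$$|b|\le C(|t|+\kappa). \tag{2.6}$$

Third, the rule is self-stable in the sense of Efron's Remark I: a deleted fit also minimizes the full criterion once $y_i$ is replaced by $\widetilde\mu_i$. Thus, when $T=t$,

$$a\mapsto\psi(t+ax_i)\ \text{ has subgradients }\ \widehat\mu_i\text{ at }a=0\ \text{ and }\ \widetilde\mu_i\text{ at }a=\widetilde\mu_i-y_i. \tag{2.7}$$

Let $\nu_{i,t}$ be the second derivative of this convex function of $a$, a nonnegative measure. With $\varphi_s$ the $N(0,s)$ density and $\varphi=\varphi_1$, define

$$A_s(t)=\sum_i\int\varphi_s(a)\,\nu_{i,t}(da). \tag{2.8}$$

This is a smoothed version of Stein's df estimate $\operatorname{div}g$. We write $t_i=x_i't$, $g_i=x_i'g$, and $\partial_i=x_i'\nabla$. The norm $\|\cdot\|$ is the root mean square of a random variable, while $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $\mathbb R^p$.

Pointwise bounds will be proved on $\mathcal G=\{|t|\le11R\}$, where

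$$\eta=\eta(t)=\sqrt h\,(1+\kappa+|t|)\le13R\sqrt h. \tag{2.9}$$

The complement can be disposed of once and for all. By (2.6), every function integrated against $\rho$ in Sections 3 and 4 is at most $Cn^4(R+|t|)^Ce^{Ch|t|^2}$ in absolute value. Gaussian concentration gives $P(T\notin\mathcal G)\le e^{-50R^2}$, and $n\le e^{R^2}$. By Cauchy–Schwarz, the complement contributes at most $C/n^2\le Ch^2$ to each such integral. This is absorbed in all the remainders below.

## 3. CONDITIONING ON THE SUFFICIENT STATISTIC

We first show that $\widetilde O$ and $\widehat\Omega$ are close to $2A_1(T)$ and $2A_2(T)$.

**Lemma 1.** If $|k|\le C\varphi_4$, then

$$E\sum_i\int k\,d\nu_{i,T}=\mathrm{df}\int k(a)\,da+O(R^2\sqrt h). \tag{3.1}$$

Also $\mathrm{df}\le CR^2$ and $EA_4(T)\le CR^2$.

*Proof.* We have $\mathrm{df}=E\,T'g(T)\le CR^2$ by (2.6). The measure $E\nu_{i,T}$ is the derivative of

$$a\mapsto Eg_i(T+ax_i)=E\{g_i(T)e^{aT_i-a^2h_i/2}\}.$$

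So it has density $d_i(a)=E\{g_i(T)(T_i-ah_i)e^{aT_i-a^2h_i/2}\}$, and $\sum_id_i(0)=\mathrm{df}$. Direct integration gives

$$\|(T_i-ah_i)e^{aT_i-a^2h_i/2}-T_i\|^2=h_i\{(1+a^2h_i)e^{a^2h_i}-1\}\le2a^2h_i^2e^{a^2h}.$$

Since $\sum_ih_i\|g_i(T)\|\le CR\sqrt{hp}$, it follows that $|\sum_id_i(a)-\mathrm{df}|\le CR^2\sqrt h\,|a|e^{a^2h/2}$. Integrate against $k$. The choice $k=\varphi_4$ gives the last claim. ∎

Let $r=y-XT$, which is independent of $T$. Expanding the squares gives $O=2T'g(T)+n-|y|^2$. Hence $\bar O=E(O\mid T)$ satisfies

$$\bar O=2T'g(T)+p-|T|^2,\qquad \bar O-O=|r|^2-(n-p). \tag{3.2}$$

**Lemma 2.** For almost every $t\in\mathcal G$,

$$|E(\widetilde O\mid T=t)-2A_1(t)|+|E(\widehat\Omega\mid T=t)-2A_2(t)|\le C\eta A_4(t). \tag{3.3}$$

Moreover,

$$E\,\mathrm{var}(\widetilde O\mid T)+E\,\mathrm{var}(\widehat\Omega\mid T)\le C\epsilon, \tag{3.4}$$

$$E\{(\widetilde O-\widehat\Omega)(\bar O-O)\}=2\Omega+O(\epsilon). \tag{3.5}$$

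*Proof.* Fix $i$ and a point $t\in\mathcal G$ where $\psi$ is differentiable. Write $u=y_i$ and $\nu=\nu_{i,t}$, which has no atom at 0. The deleted fit depends only on $t-ux_i$, so $\widetilde O_i$ and $\widehat\Omega_i$ are functions of $(t,u)$. By (2.6), $|\widehat\mu_i|$ and $|\widetilde\mu_i|$ are at most

$$\delta=C\eta(1+|u|)\le(1+|u|)/10.$$

Optimality of the two fits implies $\widetilde O_i\ge0$, so $\widetilde O_i=|\widehat\mu_i-\widetilde\mu_i|\,|2u-\widehat\mu_i-\widetilde\mu_i|$. By (2.7), the first factor lies between the $\nu$-measures of the open and closed intervals with endpoints $0$ and $\widetilde\mu_i-u$. Put $K_1(a,u)=|u|\,1\{a\text{ lies between }0\text{ and }-u\}$. Then

$$\Big|\widetilde O_i-2\int K_1(a,u)\,\nu(da)\Big|\le2\delta\,\nu\{|a|\le|u|+\delta\}+2|u|\,\nu\{|a+u|\le\delta\}. \tag{3.6}$$

Integration by parts in (1.3) gives $\widehat\Omega_i=2\int\varphi(a+u-\widetilde\mu_i)\,\nu(da)\ge0$. With $K_2(a,u)=\varphi(a+u)$,

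$$\Big|\widehat\Omega_i-2\int K_2(a,u)\,\nu(da)\Big|\le2\delta\int\sup_{|v-a-u|\le\delta}|\varphi'(v)|\,\nu(da). \tag{3.7}$$

Integrate the right sides of (3.6) and (3.7) against $\Lambda(u)\varphi(u)\,du$, first with $a$ fixed. In (3.6) both conditions force $|u|\ge(|a|-.1)/1.1$, and the second confines $u$ to a set of length $O(\eta(1+|a|))$. In (3.7) we have $|\varphi'(v)|\Lambda(u)\varphi(u)\le Ce^{-.45(u^2+v^2)}$ and $u^2+v^2\ge(|a|-.1)_+^2/2.21$. In each case the $u$-integral is at most $C\eta\varphi_4(a)$. The same estimates give $\int K_s\Lambda\varphi\,du\le C\varphi_4(a)$ for $s=1,2$.

Given $T=t$, the variable $y_i$ is $N(t_i,1-h_i)$, with density $\varphi(u)\{1+O(\eta\Lambda(u))\}$. So for any $\chi$ with $|\chi|\le\Lambda$,

$$E\{\widetilde O_i\,\chi(y_i)\mid T=t\}=2\int k_1\,d\nu+O\Big(\eta\int\varphi_4\,d\nu\Big),\qquad k_s(a)=\int K_s(a,u)\chi(u)\varphi(u)\,du, \tag{3.8}$$

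and likewise for $\widehat\Omega_i$ with $k_2$. For $\chi=1$ we get $k_1=\varphi_1$ and $k_2=\varphi_2$, proving (3.3).

If $\zeta_i$ are jointly normal with correlation matrix $M\preceq\lambda I$, then

$$\mathrm{var}\sum_if_i(\zeta_i)\le\lambda\sum_i\mathrm{var}f_i(\zeta_i).$$

To see this, expand in Hermite polynomials and note that each entrywise power of $M$ is $\preceq\lambda I$, by Schur's product theorem. Given $T$, this applies to the $y_i$ with $\lambda=1/(1-h)$. By (2.6), both $\widetilde O_i$ and $\widehat\Omega_i$ lie in $[0,\eta\Lambda(y_i)]$. Thus (3.8) with $\chi=\Lambda$ bounds both conditional variances by $C\eta A_4$, and Lemma 1 gives (3.4).

Finally, (3.2) yields

$$E(\bar O-O\mid T=t,\ y_i=u)=\frac{(u-t_i)^2}{1-h_i}-1=u^2-1+O(\eta\Lambda(u)).$$

For $\chi(u)=u^2-1$ we have $\int k_1=2$ and $\int k_2=0$. By (3.8) and Lemma 1, the left side of (3.5) is $4\,\mathrm{df}+O(\epsilon)$. ∎

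## 4. THE RAO–BLACKWELL INEQUALITY

Notice that $A_s=L_s\psi$, where

$$L_sf(t)=\sum_i\int\varphi_s''(a)f(t+ax_i)\,da.$$

Under the unitary Fourier transform $\mathcal F$, the operator $L_s$ is multiplication by $-m_s$, with

$$m_s(\omega)=\sum_i(x_i'\omega)^2e^{-s(x_i'\omega)^2/2}. \tag{4.1}$$

The multiplier is nonnegative and decreases in $s$. This is the source of (1.5), and it depends on $g$ being a gradient. To use it we must pass from Gaussian to Lebesgue measure. Set

$$w=\sqrt\rho,\qquad\Psi=w\psi,\qquad V=w\{t'g+(p/2-|t|^2/4)\psi\}.$$

**Lemma 3.** For $s=1,2$ and almost every $t\in\mathcal G$,

$$|wA_s-L_s\Psi-V|\le Cw(\eta A_4+\epsilon). \tag{4.2}$$

Also

$$\|V\|_2\le CR^4,\qquad\|A_4(T)\|\le C(\|L_1\Psi\|_2+R^4). \tag{4.3}$$

If $F$ is either $\Omega/2$ or $\bar O/2$, regarded as a function of $t$, then

$$|\langle(L_1-L_2)\Psi,\ V-wF\rangle|\le C\epsilon. \tag{4.4}$$

*Proof.* Write $Df=f(t+ux_i)-f(t)$ and $\ell_i=|t_i|+|g_i(t)|+\sqrt{h_i}$. On $\mathcal G$ we have $\ell_i\le C\eta\le1$, $\sum_i\ell_i^2\le CR^2$, and $|\psi|\le CR^2$. From (2.6) and $w(t+ux_i)=w(t)e^{-ut_i/2-u^2h_i/4}$,

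$$|Dw|\le\Lambda\ell_iw,\quad|Dt_i|\le\Lambda\ell_i^2,\quad\big|D|t|^2\big|\le\Lambda\ell_i,\quad|D\psi|\le\Lambda R\ell_i,\quad|Dg_i|\le\Lambda\eta. \tag{4.5}$$

Since $|Dg_i|\le\nu_{i,t}\{|a|\le|u|\}$, we also have

$$\sum_i\int\Lambda(u)|Dg_i|\,\varphi_s(u)\,du\le CA_4(t),\qquad s=1,2. \tag{4.6}$$

Let $v_i=w\{t_ig_i+(h_i/2-t_i^2/4)\psi\}$, so that $\sum_iv_i=V$. The product rule along each line gives

$$L_s\Psi(t)=\sum_i\int\varphi_s(u)\,w(t+ux_i)\,\nu_{i,t}(du)-\sum_i\int\varphi_s(u)\,v_i(t+ux_i)\,du. \tag{4.7}$$

For $s=1,2$ the first sum is $wA_s+O(w\eta A_4)$, by (4.5). Also by (4.5), $|Dv_i|\le\Lambda w(\eta|Dg_i|+R^2\ell_i^3)$. With (4.6), the second sum is therefore $V+O(w\eta A_4+w\eta R^4)$. This proves (4.2).

By (2.6), $\|v_i\|_2\le Ch_iR^2$. So $V$, and the second sum in (4.7) for any $s$, have norm at most $CR^4$. On $\mathcal G$ we have $\varphi_4(u)w(t)\le C\varphi_5(u)w(t+ux_i)$. Taking $s=5$ in (4.7) and using $m_5\le m_1$ proves (4.3).

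For (4.4), put $a_i=x_i'\omega$ and define

$$\mathcal D(f)=\int\sum_ia_i^2(1-e^{-a_i^2/2})|\mathcal Ff|^2\,d\omega=\frac12\sum_i\int\|D\partial_if\|_2^2\,\varphi(u)\,du.$$

Call $f$ *standard* if $f=w(\pi_1\psi+\pi_2)$, where each $\pi_j$ has the form $\alpha+\alpha'|t|^2/R^2$ with $|\alpha|,|\alpha'|\le C$. For example, $\Psi$ is standard. For such $f$ we have $\partial_if=w(\pi_1g_i+t_ik)$, where on $\mathcal G$ the function $k$ satisfies $|k|\le CR^2$ and $|Dk|\le\Lambda R^2\ell_i$. Hence $|D\partial_if|\le\Lambda w(|Dg_i|+R^2\ell_i^2)$. Square this, and use $|Dg_i|\le\Lambda\eta$, (4.6), and Lemma 1:

$$\mathcal D(f)\le CE\{(\eta A_4+\eta^2R^6)1_{\mathcal G}\}+Ch^2\le C(R^3\sqrt h+R^8h)\le CR^3\sqrt h. \tag{4.8}$$

The two choices of $F$ give, respectively,

$$V-wF=(t'\nabla+p/2)\Psi+w(|t|^2\psi/4-\mathrm{df}),$$

$$V-wF=w\{(p/2-|t|^2/4)\psi+(|t|^2-p)/2\}.$$

Apart from $(t'\nabla+p/2)\Psi$, each is $R^2f$ with $f$ standard. The multiplier $d=m_1-m_2$ satisfies

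$$|d|+|\omega'\nabla d|\le C\sum_ia_i^2(1-e^{-a_i^2/2}),$$

as one checks term by term. So the part $R^2f$ contributes at most $CR^2\{\mathcal D(\Psi)\mathcal D(f)\}^{1/2}\le C\epsilon$ to (4.4). The remaining part has Fourier transform $-(\omega'\nabla+p/2)\mathcal F\Psi$ and contributes

$$\frac12\int d\,\operatorname{div}(\omega|\mathcal F\Psi|^2)\,d\omega=-\frac12\int(\omega'\nabla d)|\mathcal F\Psi|^2\,d\omega=O(\mathcal D(\Psi)).$$

The integration by parts is justified because $d$ and $\omega'\nabla d$ are bounded, while $\Psi$ and $t'\nabla\Psi$ are square integrable. ∎

**Theorem 1.** There are absolute constants $c,C>0$ such that, under (2.1)–(2.3) and $\epsilon\le c$,

$$E(\widehat\Omega-\Omega)^2+E(\widetilde O-\widehat\Omega)^2\le(1+C\epsilon)\,E(\widetilde O-\Omega)^2+C\epsilon\sigma^4 \tag{4.9}$$

and, with $\bar O=E(O\mid X'y)$,

$$\begin{aligned}E(\widehat{\mathrm{Err}}-\mathrm{Err})^2&+E(\widetilde{\mathrm{Err}}-\widehat{\mathrm{Err}})^2+8\sigma^4\,\mathrm{df}\\&\le E(\widetilde{\mathrm{Err}}-\mathrm{Err})^2+C\epsilon\{\sigma^4+E(\widetilde O-\bar O)^2\}.\end{aligned} \tag{4.10}$$

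*Proof.* Take either $F$ from Lemma 3. Put $U_s=L_s\Psi+V-wF$ and $S=\|U_1\|_2$, which is finite because $m_1$ is bounded. By (3.3) and (4.2),

$$w\{E(\widetilde O\mid T=t)/2-F\}=U_1+z_1,\qquad w\{E(\widehat\Omega\mid T=t)/2-F\}=U_2+z_2, \tag{4.11}$$

where

$$z=\|z_1\|_2+\|z_2\|_2\le C(\|\eta A_4\|+\epsilon)\le C\epsilon(1+S). \tag{4.12}$$

The last step uses (2.9), (4.3), and $\|L_1\Psi\|_2\le S+CR^4$. Plancherel's identity and (4.4) give

$$\langle U_1-U_2,U_2\rangle=\int(m_1-m_2)\,m_2\,|\mathcal F\Psi|^2\,d\omega+O(\epsilon)\ge-C\epsilon.$$

In particular, $\|U_1-U_2\|_2^2+\|U_2\|_2^2\le S^2+C\epsilon$. Condition on $T$, bound the conditional covariance by (3.4), and substitute (4.11):

$$E\{(\widetilde O-\widehat\Omega)(\widehat\Omega-2F)\}\ge-C\epsilon-Cz(1+S+z)\ge-C\epsilon(1+S^2). \tag{4.13}$$

Also $2S\le\|\widetilde O-2F\|+2z$. For small $c$, (4.12) then yields $S\le C(1+\|\widetilde O-2F\|)$. Now take expectations in

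$$(\widetilde O-\theta)^2=(\widehat\Omega-\theta)^2+(\widetilde O-\widehat\Omega)^2+2(\widetilde O-\widehat\Omega)(\widehat\Omega-\theta).$$

For $\theta=\Omega$, (4.13) proves (4.9). For $\theta=O$, write $\widehat\Omega-O=(\widehat\Omega-\bar O)+(\bar O-O)$ and apply (4.13) and (3.5). Since $\widetilde O-O=\widetilde{\mathrm{Err}}-\mathrm{Err}$, $\widehat\Omega-O=\widehat{\mathrm{Err}}-\mathrm{Err}$, and $4\Omega=8\,\mathrm{df}$, this proves (4.10). ∎

*Remark A.* The bounds are uniform over designs and regularizers. If $h=O(p/n)$ and $\kappa^2=O(p)$, then $\epsilon\to0$ whenever $p=o(n^{1/6})$. We do not claim that this range is best possible.

*Remark B.* Inequality (4.9) extends to the error measures $Q(y,v)=q(v)+\dot q(v)(y-v)-q(y)$, for $q\in C^2(\mathbb R)$ with $\gamma^{-1}\le-\ddot q/2\le\gamma$. The errors are still normal, and the constants now depend on $\gamma$. Let $\lambda=-\dot q/2$ and assume $\lambda(Ey_i)=x_i'\beta$. Minimize $\sum_iQ(y_i,v_i)+J(b)$ subject to $\lambda(v_i)=x_i'b$, use $Q$ in (1.2), and use $\widehat\lambda_i=\lambda(\widehat\mu_i)$ in place of $\widehat\mu_i$ in (1.1) and (1.3).

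Up to an additive constant, the data enter this criterion only through $-2b'X'y$. So (2.5)–(2.7) hold for the centered values of $\lambda$. The mean value theorem gives $\widetilde O_i=2(\widehat\lambda_i-\widetilde\lambda_i)(y_i-v)$ for some $v$ between $\widehat\mu_i$ and $\widetilde\mu_i$, which yields (3.6) with $u=y_i-Ey_i$. The proof of (4.9) uses nothing else about squared error.

## 5. THE SIZE OF THE GAIN

Now fix $p,\sigma,\beta$, and $J$, and let $n\to\infty$ through any designs with $X'X=I_p$ and $h=O(1/n)$. This is the local scaling of Knight and Fu (2000), in which effects stay comparable to their standard errors. The map $g$ and the value of df do not depend on $n$. Constants may now depend on the fixed quantities. Define

$$\mathrm{Ratio}_n=\frac{E(\widetilde O-\Omega)^2}{E(\widehat\Omega-\Omega)^2},\qquad\mathrm{Gain}_n=E(\widetilde{\mathrm{Err}}-\mathrm{Err})^2-E(\widehat{\mathrm{Err}}-\mathrm{Err})^2.$$

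As the gradient of a convex function, $g$ has locally bounded variation. Let $\mathcal S$ be its jump set and $e(t)$ the unit normal. Symmetry of the Hessian makes the jump parallel to the normal, say $j(t)e(t)$. We say that the rule *jumps* if

$$\mathcal J=\int_{\mathcal S}\rho\,j^2\,d\mathcal H^{p-1}>0,$$

where $\mathcal H^{p-1}$ is surface measure.

**Lemma 4.** For $s=1,2$, we have $\|L_s\Psi\|_2^2=s^{-1/2}\Gamma_n+o(\sqrt n)$, where

$$\Gamma_n=\int_{\mathcal S}\rho\,j^2\sum_{i,l}\frac{e_i^2e_l^2}{\sqrt{2\pi(e_i^2+e_l^2)}}\,d\mathcal H^{p-1},\qquad e_i=x_i'e(t), \tag{5.1}$$

and $0/0=0$. Moreover, $\mathcal J/\sqrt{4\pi h}\le\Gamma_n\le\mathcal J\sqrt n<\infty$.

*Proof.* The field $Z=\nabla\Psi$ is bounded and integrable. It has bounded variation, because the Hessian of $\psi$ is nonnegative and $\int w\,d(\Delta\psi)=\int\psi\,\Delta w<\infty$. Its jumps are $wje$, so $\mathcal J<\infty$. Put

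$$\Sigma(v)=\int\{Z(t+v)-Z(t)\}\{Z(t+v)-Z(t)\}'\,dt.$$

We claim that, as $v\to0$,

$$\Sigma(v)=\int_{\mathcal S}\rho\,j^2\,ee'\,|e'v|\,d\mathcal H^{p-1}+o(|v|). \tag{5.2}$$

Formulas of this kind appear in Poliakovsky (2018). For $f$ of bounded variation on the line,

$$\tau^{-1}\int\{f(a+\tau)-f(a)\}^2\,da=\iint(1-|a-b|/\tau)_+\,df(a)\,df(b).$$

As $\tau\downarrow0$ this tends to the sum of the squared jumps, and it never exceeds $2\sup|f|$ times the variation of $f$.

Next we use the slicing theorem for functions of bounded variation (Ambrosio, Fusco, and Pallara 2000, sec. 3.11). It says that the restrictions to almost all lines in a given direction have bounded variation, that these variations are integrable over the lines, and that the restrictions jump exactly where the lines meet the jump set, with the same one-sided limits. Apply it to linear combinations of the coordinates of $Z$. Dominated convergence and the area formula give (5.2) along each ray. Since $|\Sigma(v)-\Sigma(\bar v)|\le C|v-\bar v|$, the convergence is uniform in the direction.

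With $\zeta,\bar\zeta$ independent $N(0,1)$, we have $L_s\Psi(t)=s^{-1/2}\sum_iE\{\zeta\,x_i'Z(t+\sqrt s\,\zeta x_i)\}$. Square and integrate. The symmetry $(\zeta,\bar\zeta)\to(-\zeta,-\bar\zeta)$ and $E\zeta\bar\zeta=0$ give

$$\|L_s\Psi\|_2^2=-\frac1{2s}\sum_{i,l}E\big\{\zeta\bar\zeta\,x_i'\,\Sigma\big(\sqrt s(\zeta x_i-\bar\zeta x_l)\big)\,x_l\big\}.$$

Substitute (5.2) and use $E\{\zeta\bar\zeta\,|a\zeta-b\bar\zeta|\}=-2ab/\sqrt{2\pi(a^2+b^2)}$. By dominated convergence the remainder is $o(n^2h^{3/2})=o(\sqrt n)$. The bounds on $\Gamma_n$ follow from $\sum_ie_i^2=1$, $e_i^2\le h$, and $\sum_i|e_i|\le\sqrt n$. ∎

**Theorem 2.** Assume (2.1)–(2.3), with $p,\sigma,\beta,J$ fixed and $h=O(1/n)$. For every nonconstant rule,

$$\liminf_{n\to\infty}\mathrm{Gain}_n\ge8\sigma^4\,\mathrm{df}>0. \tag{5.3}$$

In addition:

(a) If the rule is affine, then $\mathrm{Ratio}_n=\infty$ for all large $n$. Otherwise all limit points of $\mathrm{Ratio}_n$ lie in $[1,2]$.

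(b) If the rule is Lipschitz, as it is for convex $J$, then $\mathrm{Gain}_n\to8\sigma^4\,\mathrm{df}$. If it is also not affine, then $\mathrm{Ratio}_n\to1$.

(c) If the rule jumps, then $E(\widetilde O-\Omega)^2$ and $\mathrm{Gain}_n$ have exact order $\sqrt n$, and $\mathrm{Ratio}_n\to\sqrt2$.

*Proof.* Here $\epsilon=O(n^{-1/2}\log^{5/2}n)$, and Lemma 4 gives $S=O(n^{1/4})$. So the bound in (4.12) tends to 0. By (3.4), (4.11), and (4.2),

$$\|\widetilde O-2F\|=2\|U_1\|_2+o(1),\qquad\|\widehat\Omega-2F\|=2\|U_2\|_2+o(1), \tag{5.4}$$

while $\|U_s\|_2$ and $\|A_s(T)\|$ both equal $\|L_s\Psi\|_2+O(1)$. By (3.5),

$$\mathrm{Gain}_n=\|\widetilde O-\bar O\|^2-\|\widehat\Omega-\bar O\|^2+8\,\mathrm{df}+o(1). \tag{5.5}$$

Part (c) now follows from Lemma 4. In fact $E(\widetilde O-\Omega)^2\sim4\Gamma_n$ and $\mathrm{Gain}_n\sim4(1-2^{-1/2})\Gamma_n$.

Next, $m_s(\omega)\le|\omega|^2$ and $m_s(\omega)\to|\omega|^2$. If $\Delta\Psi\in L^2$, which holds for Lipschitz rules, then $U_1$ and $U_2$ both converge to $w(\Delta\psi-F)$. For $F=\mathrm{df}$ this limit vanishes only if $\Delta\psi$ is constant. Since $\psi$ grows at most quadratically, Liouville's theorem then makes $\psi$ quadratic and the rule affine. So $\mathrm{Ratio}_n\to1$ for nonaffine rules with $\Delta\Psi\in L^2$, and (b) follows.

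If $\Delta\Psi\notin L^2$, Fatou's lemma gives $\|L_s\Psi\|_2\to\infty$. Then $m_2\le m_1$ gives $\liminf\mathrm{Ratio}_n\ge1$. Also $\varphi_1\le\sqrt2\,\varphi_2$ implies $0\le A_1\le\sqrt2A_2$, so $\limsup\mathrm{Ratio}_n\le2$.

It remains to prove (5.3) when $\mathcal J=0$, in which case $S=o(n^{1/4})$. Integration by parts and (2.6) give $A_4(t)\le C\sqrt n\,(1+|t|)$. The $\varphi_4$-average of $(1+|t|)^3\rho(t)$ along any $x_i$ is at most $Ce^{-|t|^2/8}$, and $\sum_i\partial_i^2\psi=\Delta\psi$. Therefore

$$\|\eta A_4\|^2\le Ch\sqrt n\,E\{(1+|T|)^3A_4(T)\}\le Cn^{-1/2}\int e^{-|t|^2/8}\,d(\Delta\psi)=O(n^{-1/2}).$$

So $z=O(n^{-1/4})$ and $zS\to0$. The first inequality in (4.13) gives $\|\widetilde O-\bar O\|^2\ge\|\widehat\Omega-\bar O\|^2-o(1)$, and (5.5) gives the lower bound in (5.3).

For any rule, $\mathrm{df}=\int\rho\,d(\Delta\psi)$ vanishes only if the nonnegative Hessian of $\psi$ vanishes, that is, only if the rule is constant. Finally, an affine rule has $\widehat\Omega=\Omega$ identically, and (5.3) excludes $\widetilde O=\Omega$ almost surely for large $n$. This completes (a). ∎

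*Remark C.* Suppose a rule chooses among finitely many distinct linear submodels, with projections $P_k$, by minimizing the residual sum of squares plus a constant $c_k$. If at least two submodels have positive selection probability, then the rule jumps. Indeed, two of these have selection regions sharing a piece of hypersurface. On it $t'(P_k-P_l)t=c_k-c_l$, and the jump is $(P_k-P_l)t$. If the jump vanished on a set of positive surface measure, then $P_k-P_l$ would have rank one and $c_k=c_l$. One submodel would then beat the other almost everywhere, a contradiction.

The example of Section 1 has two jumps of size $\sqrt2$, at $t=\pm\sqrt2$. There $\Gamma_n=4\varphi(\sqrt2)\sqrt{n/(4\pi)}\approx.166\sqrt n$.

*Remark D.* Sufficiency does not account for part (c). By (3.4), the textbook Rao–Blackwell estimate $E(\widetilde O\mid T)$ lowers the mean squared error for $\Omega$ by only $O(\epsilon)$, whereas $\widehat\Omega$ lowers it by order $\sqrt n$.

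## 6. TWO COUNTEREXAMPLES

Take two groups of $m=n/2$ cases. Let the $y_i$ be independent copies of $\zeta$, which is either $N(0,1)$ or $\pm1$ with equal probabilities. Let $\bar y_k$ be the mean of group $k$ and $\Theta=m(a_1\bar y_1+a_2\bar y_2)$. For case $i$ in group $k$, use the rule

$$\widehat\mu_i=\bar y_k/2+(c_k/n)\sin\Theta. \tag{6.1}$$

Define $\widetilde\mu_i$ by self-stability, as the solution of $v=\widehat\mu_i(y_{(i)},v)$, which is unique for large $n$. In (1.3), resample with the correct error distribution, $y_i^*=\widetilde\mu_i+\zeta$. Since $\partial\widehat\mu_i/\partial y_i=O(1/n)$ uniformly, the remainder in (1.4) is $O(n^{-2})$, as Efron's argument requires.

The fourth moments of $\widehat\mu_i$ and $\widetilde\mu_i$ are $O(n^{-2})$. So, up to errors of root mean square $O(n^{-3/2})$,

$$\widetilde O_i=\frac{2y_i}n\big[y_i+c_k\{\sin\Theta-\sin(\Theta-a_ky_i)\}\big],\qquad\widehat\Omega_i=\frac2n\big[1+c_ks_k\cos(\Theta-a_ky_i)\big],$$

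where $s_k=E\,\zeta\sin(a_k\zeta)$. Put $\phi_k=E\cos(a_k\zeta)$. Use the addition formulas and average within groups. Up to errors of root mean square $O(n^{-1/2})$,

$$\widetilde O=2+\cos\Theta\sum_kc_ks_k,\qquad\widehat\Omega=2+\cos\Theta\sum_kc_ks_k\phi_k. \tag{6.2}$$

In both cases below, $\Omega-2$ is exponentially small and $E\cos^2\Theta\to1/2$. The first sum in (6.2) vanishes and the second does not. Therefore

$$E(\widetilde O-\Omega)^2=O(1/n),\qquad\lim E(\widehat\Omega-\Omega)^2>0, \tag{6.3}$$

and (4.9) fails although $p=2$ and $h=2/n$.

*Normal errors, with a rule that is not of the form (2.2).* Take $(a_1,a_2)=(1,2)$ and $(c_1,c_2)=(1/s_1,-1/s_2)$. The second sum is $e^{-1/2}-e^{-2}$.

*A convex regularizer, with errors $\pm1$.* Take $a_1=\pi/2$, and choose $a_2\in(\pi,3\pi/2)$ with $a_2\sin a_2=-\pi/2$. Let $c_k=\tau a_k$ with $0<\tau<1/|a|^2$. The second sum is $-\tau(\pi/2)\cos a_2\ne0$. In the coordinates $t_k=\sqrt m\,\bar y_k$, the rule is the gradient of

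$$\psi(t)=|t|^2/4-(\tau/n)\cos(\sqrt m\,a't),$$

whose Hessian lies strictly between $0$ and $I$. So it has the form (2.2) with $J(b)=2\psi^*(b)-|b|^2$, where $\psi^*$ is the convex conjugate. This $J$ is convex and is minimized at $\beta=0$.

## 7. THE NONPARAMETRIC BOOTSTRAP

Efron (2004, sec. 6) conjectured that the unconditional nonparametric bootstrap estimate of optimism, averaged over the parametric model, also approximates the covariance penalty. We can decide this in the limit of Section 5.

Let $N_i$ be the resampling counts, and let $b^*$ minimize $\sum_iN_i(y_i-x_i'b)^2+J(b)$. To exclude degenerate resamples, put $b^*=\widehat b$ if $G=\sum_iN_ix_ix_i'$ has an eigenvalue outside $[1/2,2]$. With infinitely many resamples, the two estimates in Efron's (6.3) and (6.5) are

$$\widehat O=-E_*\sum_ic(N_i)(y_i-x_i'b^*)^2, \tag{7.1}$$

with $c(N)=N-1$ or $c(N)=1-1\{N=0\}/P_*(N_1=0)$. Both choices satisfy $E_*c(N_i)=0$ and $E_*\{c(N_i)N_i\}=1$. Write $\mathrm{df}(\beta,v)$ for the degrees of freedom of the same rule when the error variance is $v$.

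**Theorem 3.** Assume (2.1)–(2.3), with $p,\sigma,\beta,J$ fixed and $h=O(1/n)$. Let $\xi\sim N(0,\sigma^2I_p)$ be independent of $y$. Then

$$\widehat O-2E\{\xi'g(X'y+\xi)\mid y\}\to0\ \text{ in mean square},\qquad E\widehat O\to2\sigma^2\,\mathrm{df}(\beta,2\sigma^2). \tag{7.2}$$

For affine rules the last limit equals $\Omega$ at every $\beta$. For every other rule it differs from $\Omega$ at Lebesgue almost every $\beta$.

*Proof.* Put $\xi_n=\sum_i(N_i-1)y_ix_i$, $\chi_n=\sum_ic(N_i)y_ix_i$, and $H=\sum_ic(N_i)x_ix_i'$. Then $\widehat O=E_*W$, where $W=2\chi_n'b^*-b^{*\prime}Hb^*$. Following Hoeffding (1952), take two independent resamples, giving $W_1$ and $W_2$.

Given the counts, $T$ and the two copies of $(\xi_n,\chi_n)$ are jointly normal. Their covariance blocks have the form $\sum_if(N_{1i},N_{2i})x_ix_i'$, as do $G$ and $H$. The counts of any two cases converge, with all moments, to independent Poisson(1) variables. Since $\sum_ih_i=p$ and $\sum_ih_i^2\to0$, each such sum converges in probability to $I_p$ times the Poisson expectation of $f$.

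Thus $G\to I$ and $H\to0$. In the limiting distribution, $T$ and the two copies of $(\xi,\chi)$ are independent, with $\xi\sim N(0,I)$ and $E(\chi\mid\xi)=\xi$.

By (2.6) and lower semicontinuity, minimizers of $b'Gb-2t'b+J(b)$ converge to $g(t_0)$ as $(G,t)\to(I,t_0)$, provided that $\psi$ is differentiable at $t_0$. So $W_1$ and $W_2$ converge in distribution, jointly with $T$, to conditionally independent copies of $2\chi'g(T+\xi)$. All their moments are bounded, again by (2.6). With $B(T)=2E\{\xi'g(T+\xi)\mid T\}$,

$$E\{\widehat O-B(T)\}^2=E\{(W_1-B(T))(W_2-B(T))\}\to0.$$

By symmetry between $T$ and $\xi$, $EB(T)=E(T+\xi)'g(T+\xi)=2\,\mathrm{df}(0,2)$. This proves (7.2).

The function $\mathrm{df}(\cdot,v)$ is the convolution of $\Delta\psi$ with the $N(0,vI)$ density, and is real analytic. If its values for $v=1$ and $v=2$ agree on a set of positive measure, they agree everywhere. Then

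$$|\omega|^2\big(e^{-|\omega|^2/2}-e^{-|\omega|^2}\big)\mathcal F\psi=0$$

as a tempered distribution. So $\mathcal F\psi$ is supported at the origin and $\psi$ is a polynomial, of degree at most 2 by (2.6). Conversely, the df of an affine rule depends on neither $\beta$ nor $v$. ∎

For example, the lasso with orthonormal predictors and threshold $2\sigma$ has $\mathrm{df}=2p\,\Phi(-2)\approx.046p$ at $\beta=0$. The mean of its bootstrap df estimate tends to $2p\,\Phi(-\sqrt2)\approx.157p$.

*Remark E.* The random limit in (7.2) is the covariance penalty obtained by resampling from $N(y,\sigma^2I)$, as in Breiman (1992) and Ye (1998). The fact that resampling adds a second copy of the noise to a threshold rule is familiar from Knight and Fu (2000) and Bühlmann and Yu (2002). Theorem 3 applies that idea to the conjecture.

## 8. SUMMARY

Table 1 collects the limits of Theorems 2 and 3.

*Table 1. Nonconstant penalized least squares rules, with normal errors, fixed $p,\sigma,\beta,J$, and leverages $O(1/n)$*

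| Rule | $\mathrm{Ratio}_n$ | $\mathrm{Gain}_n$ | Limiting bias of the nonparametric bootstrap |
|---|---|---|---|
| Affine (ridge) | $\infty$ | $\to8\sigma^4\mathrm{df}$ | zero |
| Other Lipschitz (lasso) | $\to1$ | $\to8\sigma^4\mathrm{df}$ | nonzero for almost all $\beta$ |
| With jumps (best subset) | $\to\sqrt2$ | order $\sqrt n$ | nonzero for almost all $\beta$ |
| All others | limit points in $[1,2]$ | $\liminf\ge8\sigma^4\mathrm{df}$ | nonzero for almost all $\beta$ |

- The coordinatewise identity (1.4) does not by itself imply greater accuracy. For normal errors and small leverages, the gradient structure of penalized least squares supplies the missing step, without any stability assumption.

- For degrees of freedom, only affine rules enjoy an unbounded gain in efficiency. When a rule jumps, both conditional estimates have mean squared error of order $\sqrt n$.

- The results use the true $\sigma$ and a correctly specified linear model. They do not cover greedy selection or the Bernoulli Steinian. Whether 2 can be lowered to $\sqrt2$ in Theorem 2(a) remains open.

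## REFERENCES

Adusumilli, K., Kasy, M., and Wilson, A. (2026), "From Cross-Validation to SURE: Asymptotic Risk of Tuned Regularized Estimators," preprint.

Ambrosio, L., Fusco, N., and Pallara, D. (2000), *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford: Oxford University Press.

Arlot, S., and Lerasle, M. (2016), "Choice of V for V-Fold Cross-Validation in Least-Squares Density Estimation," *Journal of Machine Learning Research*, 17; arXiv:1210.5830.

Bellec, P. C., and Zhang, C.-H. (2021), "Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference," *The Annals of Statistics*, 49, 1864–1903.

Breiman, L. (1992), "The Little Bootstrap and Other Methods for Dimensionality Selection in Regression: X-Fixed Prediction Error," *Journal of the American Statistical Association*, 87, 738–754.

——— (1996), "Heuristics of Instability and Stabilization in Model Selection," *The Annals of Statistics*, 24, 2350–2383.

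Bühlmann, P., and Yu, B. (2002), "Analyzing Bagging," *The Annals of Statistics*, 30, 927–961.

Efron, B. (2004), "The Estimation of Prediction Error: Covariance Penalties and Cross-Validation" (with discussion), *Journal of the American Statistical Association*, 99, 619–642.

Hansen, N. R., and Sokol, A. (2014), "Degrees of Freedom for Nonlinear Least Squares Estimation," arXiv:1402.2997.

Hoeffding, W. (1952), "The Large-Sample Power of Tests Based on Permutations of Observations," *The Annals of Mathematical Statistics*, 23, 169–192.

Knight, K., and Fu, W. (2000), "Asymptotics for Lasso-Type Estimators," *The Annals of Statistics*, 28, 1356–1378.

Liu, S., Panigrahi, S., and Soloff, J. A. (2026), "Cross-Validation With Antithetic Gaussian Randomization," arXiv:2412.14423.

Mikkelsen, F. R., and Hansen, N. R. (2018), "Degrees of Freedom for Piecewise Lipschitz Estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 54, 819–841.

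Nachum, I., Urbanke, R., and Weinberger, T. (2026), "Minimax Limits of k-Fold Cross-Validation via Majority," arXiv:2605.25859.

Oliveira, N. L., Lei, J., and Tibshirani, R. J. (2024), "Unbiased Risk Estimation in the Normal Means Problem via Coupled Bootstrap Techniques," *Electronic Journal of Statistics*, 18; arXiv:2111.09447.

Poliakovsky, A. (2018), "Jump Detection in Besov Spaces via a New BBM Formula. Applications to Aviles–Giga-Type Functionals," *Communications in Contemporary Mathematics*, 20.

Stein, C. (1981), "Estimation of the Mean of a Multivariate Normal Distribution," *The Annals of Statistics*, 9, 1135–1151.

Stone, M. (1977), "An Asymptotic Equivalence of Choice of Model by Cross-Validation and Akaike's Criterion," *Journal of the Royal Statistical Society*, Ser. B, 39, 44–47.

Tibshirani, R. J. (2015), "Degrees of Freedom and Model Search," *Statistica Sinica*, 25, 1265–1296.

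Ye, J. (1998), "On Measuring and Correcting the Effects of Data Mining and Model Selection," *Journal of the American Statistical Association*, 93, 120–131.
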